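# Automatic Continuity, Inverse Mappings and Multiplier Rules Using Unbounded Approximations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a set $A$ of linear operators be a first-order approximation of a mapping between Banach spaces at every point of an open set. The mapping is not assumed to be continuous or measurable, and $A$ may be unbounded and noncompact. Suppose that $A$ is directed, i.e. one matrix coefficient dominates the norms of its members up to a constant. We prove that the mapping is locally Hölder continuous unless $A$ admits an explicit rank-one obstruction, called a step. For convex directed sets and reflexive target spaces, the absence of steps is also necessary. We deduce an inverse mapping theorem of Clarke type in arbitrary Banach spaces, with no continuity, boundedness or compactness assumption. We also obtain an open mapping theorem and an asymptotic multiplier rule for equality-constrained vector optimization without continuity of the data. These two results require a separable domain, an Asplund target or pointwise compactness.

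**Key Words.** First-order approximations, automatic continuity, inverse mapping theorem, open mapping theorem, vector optimization, multiplier rules.

## 1. Introduction

Consider an arbitrary mapping $f$ from an open subset of a Banach space $X$ into a Banach space $Y$. A first-order approximation of $f$ at $x$ is a set of linear operators which reproduces the increments $f(x')-f(x)$ up to $o(\|x'-x\|)$. Khanh and Tuan (Ref. 1) based optimality conditions for vector optimization on this notion, which is due to Jourani and Thibault (Ref. 2). They emphasized that the sets may be unbounded, that their compactness may be relaxed, and that the data may be discontinuous. Their problems have no explicit equality constraints. To treat

$$\text{(P)}\qquad \min f(x),\ \text{ s.t. } g(x)=0,$$

one must solve equations, and here continuity seems indispensable. For example, $x+\operatorname{sign}x$ has the approximation $[1,\infty)$ at every point of $\mathbb R$, but it is not open.

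Our aim is to determine which approximations leave room for discontinuity. We work with sets $A$ such that

$$\|M\|\le\langle\gamma_0,Mu_0\rangle+b\qquad(M\in A)$$

for one vector $u_0$, one functional $\gamma_0$ and one constant $b$, and we call them directed. Let $A$ be convex and directed, and let $Y$ be reflexive. Theorem 3.1 gives the following alternative. Either $A$ approximates, at every point, a linear mapping plus a jump across a hyperplane, or all mappings approximated by $A$ throughout an open set are locally Hölder continuous. Within this class, therefore, the above example is the only obstruction. The criterion for continuity remains sufficient for every $Y$. Example 3.1 shows that it fails without directedness.

Jumps are excluded by natural nondegeneracy conditions once the dimension is at least two. This lets us remove continuity from an inverse mapping theorem, an open mapping theorem and a multiplier rule for (P).

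The closest earlier results are the following. The theorems of Clarke and Pourciau (Refs. 3-4) concern Lipschitz mappings in finite dimensions. Jeyakumar and Luc (Ref. 5) extend them to continuous mappings with unbounded approximate Jacobians, and Ref. 6 gives the corresponding multiplier rule. Banach space versions under compactness, reflexivity or smoothness assumptions are proved in Refs. 2 and 7-10; see also Section 7.3 of Ref. 11. Refs. 12-13 treat continuous mappings whose pseudo-Jacobians satisfy a chain rule condition for the norm. All of these works assume continuity.

The main precedent for deducing continuity is due to Kovalev (Ref. 14). In a Hilbert space of dimension at least two, a nonconstant mapping satisfying

$$\langle f(x')-f(x),x'-x\rangle\ge\delta\|f(x')-f(x)\|\,\|x'-x\|$$

with $\delta>0$ is open, locally Hölder continuous and quasisymmetric. That hypothesis controls every direction. Our theorem needs such control in one direction only, applies to any two Banach spaces, and identifies the obstruction. Cones without rank-one matrices and unique continuation, which enter our proof, are familiar in the theory of differential inclusions (Refs. 15-16).

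Section 2 contains the definitions and two basic estimates. Automatic continuity is proved in Section 3 and the inverse mapping theorem in Section 4. Section 5 deals with open mappings and problem (P).

## 2. Approximations, Directed Sets and Steps

All Banach spaces are real and nonzero. $L(X,Y)$ is the space of continuous linear operators. $B_X$ and $B_L$ are the closed unit balls of $X$ and $L(X,Y)$, and $B(x,r)$ is an open ball. For a nonempty set $A\subseteq L(X,Y)$, put

$$A(u)=\{Mu:M\in A\},\qquad m_A(u,\gamma)=\inf_{M\in A}\langle\gamma,Mu\rangle,$$

$$\Sigma(A)=\{(u,\gamma)\in X\times Y^*:m_A(u,\gamma)>-\infty\}.$$

The set $\Omega\subseteq X$ is always open and convex.

**Definition 2.1** See Refs. 1-2. The set $A$ is a first-order approximation of $f:\Omega\to Y$ at $x$ if

$$\operatorname{dist}\big(f(x')-f(x),A(x'-x)\big)=o(\|x'-x\|)\quad\text{as }x'\to x.$$

We write $f\in\mathcal F(A,\Omega)$ if this holds at every $x\in\Omega$. No uniformity in $x$ is required.

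A family $A(x)$ of approximations of $f$ is called upper semicontinuous at $x_0$ if, for each $\eta>0$, one has $A(x)\subseteq A(x_0)+\eta B_L$ for $x$ near $x_0$. In that case $f\in\mathcal F(A(x_0)+\eta B_L,\Omega)$ for some ball $\Omega$ around $x_0$.

**Definition 2.2**

(i) $A$ is *directed* if there are a unit vector $u_0\in X$, a functional $\gamma_0\in Y^*$ and $b\ge0$ such that $\|M\|\le\langle\gamma_0,Mu_0\rangle+b$ for all $M\in A$.

(ii) A *step* of $A$ is a pair of nonzero elements $a\in Y^{**}$, $\nu\in X^*$ such that
$$\langle a,\gamma\rangle\langle\nu,u\rangle\ge0\quad\text{for all }(u,\gamma)\in\Sigma(A).$$

(iii) A pair $(u,\gamma)$ is *strong* if $\inf_{M\in A}\langle\gamma,Mu\rangle/(1+\|M\|)>0$.

**Remark 2.1**

(i) A bounded set is directed and has no step. Taking the convex hull or adding a bounded set affects neither directedness nor the steps.

(ii) Suppose that $A$ is asymptotically p-compact in the sense of Ref. 1, and that some coefficient $\langle\gamma,Mu\rangle$ is positive on all nonzero members of its p-recession cone. Then $\langle\gamma,Mu\rangle/\|M\|$ has a positive lower bound for large $\|M\|$, so $A$ is directed. Directedness itself involves no compactness.

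(iii) A rank-one operator $a\otimes\nu$ in the p-recession cone of $A$ gives a step.

**Lemma 2.1.** If $f\in\mathcal F(A,\Omega)$, then

$$f(x')-f(x)\in\operatorname{clco}A(x'-x)\qquad(x,x'\in\Omega).\tag{1}$$

If $A$ is convex, the converse also holds.

*Proof.* Put $h=x'-x$, take $\gamma\in Y^*$ and $\beta<m_A(h,\gamma)$, and let $\psi(t)=\langle\gamma,f(x+th)\rangle$. Suppose that $\psi(1)-\psi(0)\le\beta$. Bisection gives nested intervals $[s_n,t_n]$, shrinking to a point $t$, on which the difference quotient of $\psi$ is at most $\beta$. By Definition 2.1 at $x+th$, the quotients on $[s_n,t]$ and $[t,t_n]$ exceed $\beta$ for large $n$, whenever these intervals are nondegenerate. This is a contradiction. Hence $\langle\gamma,f(x')-f(x)\rangle\ge m_A(h,\gamma)$, and separation gives (1). The converse is immediate. □

**Proposition 2.1.** Let $A$ be convex, let $M_0\in A$, and let $(a,\nu)$ be a step with $a\in Y$. Then the discontinuous mapping

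$$f(x)=\begin{cases}M_0x+a&\text{if }\langle\nu,x\rangle>0,\\ M_0x&\text{otherwise}\end{cases}$$

belongs to $\mathcal F(A,X)$.

*Proof.* We have $f(x+h)-f(x)=M_0h+\epsilon a$, where $\epsilon$ is $0$ or $\operatorname{sign}\langle\nu,h\rangle$. If $(h,\gamma)\in\Sigma(A)$, then $\epsilon\langle\gamma,a\rangle\ge0$. Thus $\langle\gamma,f(x+h)-f(x)\rangle\ge m_A(h,\gamma)$ for every $\gamma$, which is (1). □

**Proposition 2.2.** Let $(u,\gamma)$ be a strong pair. Then $A$ is directed, and every step $(a,\nu)$ satisfies $\langle a,\gamma\rangle\ne0$ and $\langle\nu,u\rangle\ne0$.

*Proof.* The first assertion follows by scaling. The strong pairs form a norm open subset of $X\times Y^*$ contained in $\Sigma(A)$. If either factor vanished, an arbitrarily small perturbation of $(u,\gamma)$ would make their product negative. □

For a directed set $A$, fix $u_0,\gamma_0,b$ as in Definition 2.2. Choose $\sigma\in(0,1/2]$ with $\sigma\|\gamma_0\|\le1/2$, and choose $\ell\in X^*$ with $\|\ell\|=\langle\ell,u_0\rangle=1$. For $f\in\mathcal F(A,\Omega)$, define

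$$K_0=\mathbb R_+(u_0+\sigma B_X),\qquad\varphi(x)=3\langle\gamma_0,f(x)\rangle+6b\langle\ell,x\rangle,$$

$$\omega(x,\rho)=\varphi(x+\rho u_0)-\varphi(x-\rho u_0).$$

**Lemma 2.2.** One has

$$\|f(x')-f(x)\|\le\varphi(x')-\varphi(x)\quad\text{if }x,x'\in\Omega,\ x'-x\in K_0,\tag{2}$$

$$\|f(x+h)-f(x)\|\le2\omega(x,\rho)\quad\text{if }x+\rho B_X\subseteq\Omega,\ \|h\|\le\sigma\rho.\tag{3}$$

Moreover, each function $\langle\gamma,f\rangle$ is Lebesgue measurable on every finite-dimensional affine subspace whose direction contains $u_0$.

*Proof.* For $v\in u_0+\sigma B_X$ and $M\in A$, we have $\langle\gamma_0,Mv\rangle\ge\|M\|/2-b$ and $\langle\ell,v\rangle\ge1/2$. Therefore

$$\|Mv\|\le\tfrac32\|M\|\le3\langle\gamma_0,Mv\rangle+6b\langle\ell,v\rangle.$$

The inequality between the outer terms extends to $\operatorname{clco}A(v)$, so (1) gives (2).

For $\|h\|\le\sigma\rho$, both $\rho u_0+h$ and $\rho u_0-h$ lie in $K_0$. By (2),

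$$\|f(x+h)-f(x-\rho u_0)\|\le\varphi(x+h)-\varphi(x-\rho u_0)\le\omega(x,\rho).$$

Using this also for $h=0$ gives (3).

If $\|\gamma\|\le1$, then $\varphi\pm\langle\gamma,f\rangle$ are nondecreasing along $K_0$. Since $u_0\in\operatorname{int}K_0$, the boundary in $\Omega$ of any superlevel set meets each line parallel to $u_0$ at most once. In a subspace as in the statement, this boundary is null by Fubini's theorem. Measurability follows. □

## 3. Automatic Continuity

**Theorem 3.1.** Let $A\subseteq L(X,Y)$ be directed, and consider the following conditions:

(i) $A$ has no step;

(ii) there is $\alpha\in(0,1)$, depending only on $A$, such that every $f\in\mathcal F(A,\Omega)$, for every $\Omega$, is locally Hölder continuous with exponent $\alpha$;

(iii) every $f\in\mathcal F(A,X)$ is continuous.

Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). If $A$ is convex and $Y$ is reflexive, the three conditions are equivalent.

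By (3), it suffices to control $\omega$. If $\omega(x,\rho)$ did not decay with $\rho$, rescaling would produce a nonconstant mapping which is constant on an open set. The next lemma excludes this. Its proof uses exponential weights of Carleman type.

**Lemma 3.1.** Let $Q$ be a closed convex cone of $m\times n$ matrices which contains no matrix of rank one. Assume that $|N|\le p(N)$ on $Q$ for some linear functional $p$. Let $O\subseteq\mathbb R^n$ be open and connected, and let $G\in C^1(O,\mathbb R^m)$ satisfy $DG\in Q$. If $G$ is constant on a nonempty open set, then it is constant on $O$.

*Proof.* All norms here are Euclidean. We may assume that the constant is zero. Let $W$ be the interior of $\{G=0\}$, and suppose that $W\ne O$.

Choose a point of $W$ so close to $O\cap\partial W$ that a nearest point $z$ of $\mathbb R^n\setminus W$ lies in $O$. Moving the chosen point slightly toward $z$ makes $z$ the unique nearest point. Take the chosen point as the origin and put $r=|z|$.

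Let $\epsilon\in(0,r/2)$ be small. Choose a smooth function $\chi:O\to[0,1]$ which equals $1$ near $z$ and has compact support in $B(z,\epsilon)\subseteq O$. There is $\tau>0$ such that $|x|^2\ge r^2+2\tau$ on $(\operatorname{supp}\nabla\chi)\setminus W$. For $\lambda>0$, set

$$w=\chi e^{-\lambda|x|^2},\qquad J=\int|DG|\,w.$$

The derivative $DG$ does not vanish identically on any ball around $z$, since otherwise $z\in W$. Thus $J\ge c_1e^{-\lambda(r^2+\tau)}$, with $c_1>0$ independent of $\lambda$. In the following integrations by parts, the terms containing $\nabla\chi$ are therefore $o(J)$ as $\lambda\to\infty$.

Put $e=z/r$. Since $x\cdot e\ge r/2$ on the support of $\chi$,

$$J\ge\int(\partial_e|G|)\,w=2\lambda\int|G|\,(x\cdot e)\,w+o(J)\ge\lambda r\int|G|\,w+o(J).\tag{4}$$

Next,

$$N:=\int DG\,w=2\lambda\int(G\otimes x)\,w+o(J)=\Big(2\lambda\int Gw\Big)\otimes z+N',$$

where $|N'|\le(2\epsilon/r+o(1))J$ by (4).

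On the other hand, $N\in Q$ and $|p|\,|N|\ge p(N)\ge J$. By compactness, the unit elements of $Q$ have a distance $d>0$ from the matrices of rank at most one. Hence $|N'|\ge dJ/|p|$. Letting $\lambda\to\infty$ gives $d/|p|\le2\epsilon/r$, which is false for small $\epsilon$. □

**Lemma 3.2.** Let $A$ be directed and have no step, and put $R=4/\sigma$. There is $\theta\in(0,1)$ such that

$$\omega(x,\rho)\le(1-\theta)\,\omega(x,R\rho)+\rho/\theta\tag{5}$$

whenever $f\in\mathcal F(A,\Omega)$ and $x+R\rho B_X\subseteq\Omega$.

*Proof.* If $\gamma_0=0$, then $\omega(x,\rho)=12b\rho$ and the assertion is clear. Assume that $\gamma_0\ne0$.

*Step 1: reduction to finite dimensions.* The set

$$P=\{(a,\nu)\in B_{Y^{**}}\times B_{X^*}:\langle a,\gamma_0\rangle\langle\nu,u_0\rangle\ge\sigma/3\}$$

is compact in the product of the weak\* topologies and contains no step. Hence there are $(u_i,\gamma_i)\in\Sigma(A)$, $1\le i\le k$, such that each $(a,\nu)\in P$ satisfies $\langle a,\gamma_i\rangle\langle\nu,u_i\rangle<0$ for some $i$.

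Let $E=\operatorname{span}\{u_0,\dots,u_k\}$ and $\Gamma=\operatorname{span}\{\gamma_0,\dots,\gamma_k\}$. Define the closed convex cone

$$Q=\{N\in L(E,\Gamma^*):\ \|N\|\le(3/\sigma)\langle Nu_0,\gamma_0\rangle,\ \ \langle Nu_i,\gamma_i\rangle\ge0\ \ (1\le i\le k)\}.$$

A rank-one member of $Q$ of norm one would have the form $a\otimes\nu$, with unit elements $a\in\Gamma^*$ and $\nu\in E^*$. Their Hahn–Banach extensions would form a point of $P$ for which none of the $k$ products is negative. Thus $Q$ has no rank-one member, and Lemma 3.1 applies to it.

*Step 2: rescaling.* Suppose that, for each $j\ge2$, inequality (5) with $\theta=1/j$ fails for some $f_j,x_j,\rho_j$. Write $\omega_j$ for the corresponding function and put $d_j=\omega_j(x_j,R\rho_j)$. Since $\omega_j$ is nonnegative and nondecreasing in $\rho$,

$$\rho_j/d_j\le1/j,\qquad d_j-\omega_j(x_j,\rho_j)\le d_j/j.\tag{6}$$

Set

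$$g_j(z)=\big(f_j(x_j+\rho_jz)-f_j(x_j)\big)/d_j,\qquad\|z\|\le4.$$

By (3), $\|g_j\|\le2$. Monotonicity along $u_0$ and (6) give $\omega_j(x_j\pm2\rho_ju_0,\rho_j)\le d_j/j$. Applying (3) again, we get

$$\|g_j(\pm2u_0+h)-g_j(\pm2u_0)\|\le2/j\qquad(\|h\|\le\sigma).\tag{7}$$

At the same time, (6) implies

$$3\langle\gamma_0,g_j(2u_0)-g_j(-2u_0)\rangle=\frac{\omega_j(x_j,2\rho_j)-24b\rho_j}{d_j}\longrightarrow1.\tag{8}$$

Restrict $g_j$ to $E$ and regard its values as functionals on $\Gamma$. The resulting mapping is measurable by Lemma 2.2. Let $G_j$ be its convolution with a fixed smooth probability density supported in $(\sigma/2)B_E$. On $O=\{z\in E:\|z\|<3\}$, the $G_j$ and their derivatives of each order are uniformly bounded. A subsequence therefore converges in $C^1$ to a mapping $G$. By (7), $G$ is constant near $2u_0$ and near $-2u_0$. By (8), the two constants differ.

*Step 3: the derivative of the limit.* For small $t>0$ and $v\in u_0+\sigma B_E$, inequalities (1) and (2) give

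$$\langle\gamma_i,g_j(z+tu_i)-g_j(z)\rangle\ge t\,m_A(u_i,\gamma_i)\,\rho_j/d_j,$$

$$\|g_j(z+tv)-g_j(z)\|\le3\langle\gamma_0,g_j(z+tv)-g_j(z)\rangle+9bt\rho_j/d_j.$$

Both are preserved by restriction and convolution. Letting first $j\to\infty$ and then $t\to0$, we see that $N=DG(z)$ satisfies

$$\langle Nu_i,\gamma_i\rangle\ge0,\qquad\|Nv\|\le3\langle Nv,\gamma_0\rangle.$$

For $h\in B_E$ it follows that

$$2\sigma\|Nh\|\le\|N(u_0+\sigma h)\|+\|N(u_0-\sigma h)\|\le6\langle Nu_0,\gamma_0\rangle.$$

Thus $DG\in Q$ on $O$, which contradicts Lemma 3.1. □

*Proof of Theorem 3.1.* Assume (i), and choose $\alpha\in(0,1)$ with $1-\theta<R^{-\alpha}$. Iterating (5) along the radii $rR^{-n}$ gives a constant $c_A$ such that

$$\omega(x,\rho)\le c_A(\rho/r)^\alpha\big(\omega(x,r)+r\big)\qquad(0<\rho\le r,\ x+rB_X\subseteq\Omega).$$

Let $x_0+2rB_X\subseteq\Omega$ and $x,x'\in B(x_0,\sigma r/2)$. Monotonicity along $K_0$ gives $\omega(x,r)\le\omega(x_0,2r)$. By (3),

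$$\|f(x')-f(x)\|\le2c_A\big(\omega(x_0,2r)+r\big)\Big(\frac{\|x'-x\|}{\sigma r}\Big)^\alpha.$$

This proves (ii), which clearly implies (iii). If $A$ is convex and $Y$ is reflexive, Proposition 2.1 shows that (iii) implies (i). □

The following example shows that directedness cannot be omitted, even in finite dimensions.

**Example 3.1.** Let $\mathcal P$ be the space of homogeneous cubic polynomials on $X=\mathbb R^3$, and let $Y=\mathcal P^*$. Define $f(0)=0$ and $\langle q,f(x)\rangle=q(x)/|x|^3$ for $x\ne0$ and $q\in\mathcal P$. Let $A$ be the convex cone generated by the derivatives $Df(x)$, $x\ne0$.

For $x\ne0$, the vector $2f(x)$ is the limit of $f(x+e)-f(-x+e)\in\operatorname{cl}A(x)$ as $e\to0$ with $0\ne e\perp x$. Hence $A$ approximates $f$ at the origin too. Thus $f\in\mathcal F(A,X)$, and $f$ is discontinuous.

We claim that $A$ has no step. For a unit vector $u$, write $x=tu+y$ with $y\perp u$. Let $\mathcal P_u$ consist of the cubics having no term of degree two in $t$. Take $q\in\mathcal P_u$. On a line parallel to $u$ which misses the origin, $s=t/|x|$ is increasing and

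$$q(x)/|x|^3=c_0s^3+c_2s(1-s^2)+c_3(1-s^2)^{3/2},$$

with coefficients bounded independently of the line. The right-hand side has a bounded derivative in $s$. Hence $(u,\,t|x|^2+\epsilon q)\in\Sigma(A)$ for all small $|\epsilon|$.

Now let $(a,\nu)$ be a step and let $u\in\ker\nu$. The set $\Sigma(A)$ is invariant under rotations. Rotating the above pair slightly toward either side of $\ker\nu$ gives $\langle a,t|x|^2+\epsilon q\rangle=0$. Thus $a$ vanishes on $\mathcal P_u$. For orthonormal $u,u'\in\ker\nu$ we have $\mathcal P_u+\mathcal P_{u'}=\mathcal P$. Hence $a=0$, a contradiction.

## 4. Inverse Mappings

**Theorem 4.1.** Let $X$ and $Y$ be arbitrary Banach spaces. Let $A\subseteq L(X,Y)$ be convex, directed and without steps. Assume that some $M_0\in A$ is surjective and that, for some $c>0$,

$$\|Mu\|\ge c\|u\|\qquad(M\in A,\ u\in X).$$

Then every $f\in\mathcal F(A,\Omega)$ is a locally Hölder homeomorphism of $\Omega$ onto an open subset of $Y$. Its inverse is Lipschitz with constant $1/c$, and

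$$B(f(x),cr)\subseteq f(B(x,r))\quad\text{whenever }B(x,r)\subseteq\Omega.\tag{9}$$

In particular, $f$ is bijective if $\Omega=X$.

*Proof.* By Theorem 3.1, $f$ is locally Hölder continuous. Every mapping satisfying (1) also satisfies

$$\|f(x')-f(x)\|\ge c\|x'-x\|.\tag{10}$$

A continuous open mapping with property (10) has property (9). Indeed, let $s<r$. The image of $x+sB_X$ is closed, the image of $B(x,s)$ is open, and the two images have the same intersection with the connected set $B(f(x),cs)$. It remains to prove that $f$ is open.

*Step 1: Lipschitz mappings.* We use the classical method of continuity. Let $g$ be Lipschitz and satisfy (1) on an open ball $O$. Put $g_t=(1-t)M_0+tg$ for $t\in[0,1]$. By convexity, each $g_t$ satisfies (1), and hence (10). The mapping $g_0$ is open.

Suppose that $g_t$ is open and that $|t'-t|\operatorname{Lip}(g-M_0)\le c/2$. Let $x+sB_X\subseteq O$ and $\|y-g_{t'}(x)\|<cs/2$. By (9) and (10) for $g_t$,

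$$z\longmapsto g_t^{-1}\big(y-(t'-t)(g-M_0)(z)\big)$$

is a contraction of $x+sB_X$ into itself. Its fixed point solves $g_{t'}(z)=y$. Thus $g_{t'}$ is open. After finitely many such steps, $g_1=g$ is open.

*Step 2: averaging in one direction.* Fix $x_0\in\Omega$. Take $s>0$ so small that $f$ is Hölder continuous on $B(x_0,4s)\subseteq\Omega$, and let $S$ bound $|\varphi|$ on this ball. For $0<h<s$ and $x\in B(x_0,s)$, put

$$f_h(x)=\frac1h\int_0^hf(x+tu_0)\,dt.$$

Then $f_h$ satisfies (1), and $f_h\to f$ uniformly as $h\to0$. If $\rho=\|x'-x\|/\sigma<s$, then (3) gives

$$\|f_h(x')-f_h(x)\|\le\frac2h\int_0^h\omega(x+tu_0,\rho)\,dt\le\frac{8S}{\sigma h}\|x'-x\|.$$

The last inequality holds because the integral is the difference of two integrals of $\varphi$ over intervals of length $2\rho$. Thus $f_h$ is Lipschitz on $B(x_0,s)$, and Step 1 applies to it.

Let $y\in B(f(x_0),cs)$. For small $h$, there is $x_h\in B(x_0,s)$ with $f_h(x_h)=y$. Then $f(x_h)\to y$. By (10), $x_h$ converges to a point $x\in x_0+sB_X$, and $f(x)=y$. Since $s$ can be arbitrarily small, $f$ is open. □

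**Corollary 4.1.** Let $\dim X\ge2$. Let $f$ be any mapping having approximations $A(x)$ near $x_0$ which are upper semicontinuous at $x_0$. Assume that the members of

$$\operatorname{co}\{M/(1+\|M\|):M\in A(x_0)\}\tag{11}$$

are invertible, with uniformly bounded inverses. Then $f$ maps a neighborhood of $x_0$ homeomorphically onto a neighborhood of $f(x_0)$. It is Hölder continuous there, and its inverse is Lipschitz.

*Proof.* Let $1/\delta$ bound the inverses. For a unit vector $u$, separation gives a unit functional $\gamma$ such that

$$\langle\gamma,Mu\rangle\ge\delta(1+\|M\|)\qquad(M\in A(x_0)).$$

So every unit vector belongs to a strong pair. Since $\dim X\ge2$, every $\nu\in X^*$ vanishes at some unit vector. By Proposition 2.2, $A(x_0)$ is directed and has no step. The displayed inequality also gives $\|Mu\|\ge\delta\|u\|$ on $\operatorname{co}A(x_0)$. Apply Theorem 4.1 to $\operatorname{co}A(x_0)+(\delta/2)B_L$, with $c=\delta/2$. □

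**Remark 4.1**

(i) For reflexive $Y$, the absence of steps is necessary in Theorem 4.1, by Proposition 2.1.

(ii) In finite dimensions, each member of the closure of (11) is a positive multiple of a matrix in
$$\operatorname{clco}A(x_0)\ \cup\ \operatorname{co}\big(A(x_0)_\infty\setminus\{0\}\big),\tag{12}$$
where $A(x_0)_\infty$ is the recession cone. So it suffices that the matrices in (12) be invertible. This is the type of hypothesis used in Ref. 5 for continuous mappings. Corollary 4.1 shows that continuity follows from it when $\dim X\ge2$.

(iii) Unlike the inversion theorems of Refs. 12-13, the corollary needs no chain rule condition. It also places no restriction on the geometry of the spaces.

**Example 4.1.** Let $X$ be a Hilbert space with $\dim X\ge2$, and let $\alpha\in(0,1)$. The convex set

$$A=\{M:\langle Mu,u\rangle\ge\alpha\max(1,\|M\|)\|u\|^2\text{ for all }u\}$$

satisfies the hypotheses of Theorem 4.1, since every pair $(u,u)$ with $u\ne0$ is strong. It approximates $f(x)=\|x\|^{\alpha-1}x$ throughout the open unit ball. Thus Lipschitz continuity cannot be expected.

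Taking $X=\mathbb R^2$ here, the set $\{\operatorname{diag}(M,1):M\in A\}$ of $3\times3$ matrices also satisfies Theorem 4.1, by Proposition 2.2. All its recession matrices are singular, so the theorem is strictly more general than the corollary.

**Example 4.2.** On $\mathbb R^2$, let $f(0)=0$ and $f(x)=x+x/|x|$ otherwise. Take $A(0)=\{tI:t\ge1\}$ and $A(x)=\{Df(x)\}$ for $x\ne0$. The invertibility hypothesis of Corollary 4.1 holds at every point, but $f$ is discontinuous. Hence upper semicontinuity cannot be omitted.

## 5. Open Mappings and Equality-Constrained Optimization

For a closed convex cone $K$, let $K^*$ denote its positive polar cone. We assume one of the following conditions on a set $A\subseteq L(X,Y)$:

(a) $X$ is separable;

(b) $Y$ is an Asplund space;

(c) the set $\{Mu/(1+\|M\|):M\in A\}$ is relatively compact for each $u\in X$.

Condition (c) holds if $A$ is both relatively p-compact and asymptotically p-compact, as in Ref. 1. Under (b), each nonempty bounded subset of $Y^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter (Ref. 17).

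**Theorem 5.1.** Assume (a), (b) or (c). Let $K\subseteq Y$ be a closed convex cone such that $K^*$ properly contains a line. Let $\delta>0$ and $c>\eta\ge0$. Suppose that for each unit $\gamma\in K^*$ there is $u\in B_X$ with

$$\langle\gamma,Mu\rangle\ge c+\delta\|M\|\qquad(M\in A).\tag{13}$$

Then every $f\in\mathcal F(A+\eta B_L,\Omega)$ is locally Hölder continuous, and

$$B(f(x),(c-\eta)r)\subseteq f(B(x,r))-K\quad\text{whenever }B(x,r)\subseteq\Omega.$$

In particular, if $K=\{0\}$ and $\dim Y\ge2$, then $f$ is open at a linear rate.

*Proof.* The cone $K^*$ contains a closed half-plane, so each $a\in Y^{**}$ vanishes at a unit element of $K^*$. By (13) and Proposition 2.2, $A$ is directed and has no step. The same holds for $A+\eta B_L$, and Theorem 3.1 gives the continuity assertion.

We first solve the inclusion approximately. Translate $x$ to the origin. Let $U=rB_X\subseteq\Omega$ and $\|y\|<(c-\eta)r$, and put $c'=\eta+\|y\|/r<c$. Give $V=K^*\cap B_{Y^*}$ the weak\* topology. Say that $u\in U$ *serves* $\gamma\in V$ if $m_A(u,\gamma)\ge c'r\|\gamma\|$. In this case, Lemma 2.1 gives

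$$\langle\gamma,f(z+tu)-f(z)-ty\rangle\ge0\qquad(t\ge0;\ z,z+tu\in U).\tag{14}$$

*Step 1. Every nonempty closed $P\subseteq V$ has a nonempty relatively open subset served by one vector.*

Under (a), take a dense sequence in $U$. If $\gamma\neq0$ and $u$ satisfies (13) for $\gamma/\|\gamma\|$, then every vector of $U$ within distance $\delta r$ of $ru$ serves $\gamma$. The sets served by the members of the sequence are therefore closed and cover $V$. Baire's theorem gives the assertion.

Under (b) or (c), we may assume that $d=\sup_{\gamma\in P}\|\gamma\|>0$. For small $\beta>0$, the set $P'=\{\gamma\in P:\|\gamma\|>(1-\beta)d\}$ is nonempty and relatively open. We can find $\gamma_1\in P'$, a vector $u_1$ satisfying (13) for $\gamma_1/\|\gamma_1\|$, and a relative neighborhood of $\gamma_1$ on which

$$|\langle\gamma-\gamma_1,Mu_1\rangle|\le\beta d(1+\|M\|)\qquad(M\in A).$$

Under (b), take an open subset of $P'$ of diameter at most $\beta d$. Under (c), take any $\gamma_1\in P'$ and use the compactness. On this neighborhood,

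$$\langle\gamma,Mu_1\rangle\ge d\big[(1-\beta)(c+\delta\|M\|)-\beta(1+\|M\|)\big]\ge c'd,$$

provided that $\beta$ is small. So $ru_1$ serves the whole neighborhood.

*Step 2. A continuous choice of directions.* Call a closed set $P\subseteq V$ *admissible* if, for each polytope $\Pi\subseteq U$ and each $\epsilon>0$, there is a continuous mapping $s$ from $P$ into a polytope in $U$ such that

$$\langle\gamma,f(\tau z+ts(\gamma))-f(\tau z)-ty\rangle>-\epsilon\tag{15}$$

for all $\gamma\in P$, $z\in\Pi$ and $\tau,t\ge0$ with $\tau+t\le1$. By (14), a closed set served by one vector is admissible.

Let $P\subseteq H\subseteq V$ be closed. We claim that $H$ is admissible if $P$ and all closed subsets of $V$ contained in $H\setminus P$ are admissible.

Given $\Pi$ and $\epsilon$, choose $s_1:P\to\Pi_1$ for $\Pi$ and $\epsilon/2$. Extend it continuously to $H$, with values in $\Pi_1$. Since $f$ is continuous, the increments in (15) range over a norm compact set. Hence (15) remains valid for $s_1$ and $\epsilon/2$ on an open neighborhood $O$ of $P$ in $H$.

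Take a continuous $\zeta:H\to[0,1]$ which equals $1$ near $P$ and $0$ outside $O$. The closure of $\{\zeta<1\}$ misses $P$. On this closure choose $s_2$ for the polytope $\operatorname{co}(\Pi\cup\Pi_1)$ and $\epsilon/2$. Then

$$s=\zeta s_1+(1-\zeta)s_2$$

is continuous on $H$. Split the increment in (15) at the point $\tau z+t\zeta s_1$, which lies in $(\tau+t\zeta)\operatorname{co}(\Pi\cup\Pi_1)$. The two estimates add up to (15) for $s$. This proves the claim.

It follows that finite unions of admissible sets are admissible. Let $V_0$ be the open set of points having an admissible closed neighborhood. Every compact subset of $V_0$ is admissible. If $P=V\setminus V_0$ were nonempty, Step 1 would give a closed neighborhood $H$ of a point of $P$ such that $H\cap P$ is served by one vector. By the claim, $H$ would be admissible, a contradiction. Hence $V$ is admissible.

*Step 3. An approximate solution.* Take $s$ on $V$ for $\Pi=\{0\}$ and a given $\epsilon$. The mapping $e(\gamma)=f(s(\gamma))-f(0)-y$ is continuous from $V$ into $Y$ with the norm topology. Therefore

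$$\gamma\longmapsto\operatorname{argmin}\{\langle\gamma',e(\gamma)\rangle:\gamma'\in V\}$$

has a closed graph and nonempty convex values. By the Fan–Glicksberg theorem (Ref. 18), it has a fixed point $\bar\gamma$. Inequality (15) gives

$$\operatorname{dist}(e(\bar\gamma),K)=\max_{\gamma\in V}\langle-\gamma,e(\bar\gamma)\rangle=-\langle\bar\gamma,e(\bar\gamma)\rangle<\epsilon.$$

*Step 4. An exact solution.* Now let $B(x,r)\subseteq\Omega$ and $\|y\|<(c-\eta)r$. Choose $r_n>0$ with $\sum_{n\ge0}r_n<r$ and $\|y\|<(c-\eta)r_0$. Start from $x_0=x$ and $y_0=y$. Step 3 successively gives $x_{n+1}\in x_n+r_nB_X$ and $k_n\in K$ such that

$$y_{n+1}:=y_n-\big(f(x_{n+1})-f(x_n)\big)+k_n$$

has norm less than $(c-\eta)r_{n+1}$. The limit $\bar x$ of $x_n$ belongs to $B(x,r)$, and $f(\bar x)-f(x)-y\in K$. □

We return to problem (P), with $f:X\to Y$ and $g:X\to Z$, where $Z\ne\{0\}$. Let $C\ne Y$ be a closed convex ordering cone with nonempty interior. A feasible point $x_0$ is a local weakly efficient solution if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all feasible $x$ near $x_0$.

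**Theorem 5.2.** Let $F=(f,g)$ have approximations $A(x)\subseteq L(X,Y\times Z)$ near $x_0$ which are upper semicontinuous at $x_0$. Assume that $X$ is separable, or that $Y\times Z$ is Asplund, or that $A(x_0)$ satisfies (c). If $x_0$ is a local weakly efficient solution of (P), then for every $\epsilon>0$ there are a unit functional $\gamma\in C^*\times Z^*$ and

$$p\in w^*\text{-}\operatorname{clco}\Big\{\frac{\gamma\circ M}{1+\|M\|}:M\in A(x_0)\Big\}\quad\text{with}\quad\|p\|\le\epsilon.$$

If $X,Y,Z$ are finite dimensional, there are a nonzero $\gamma\in C^*\times Z^*$ and a matrix $M$ in the set (12) such that $\gamma\circ M=0$.

*Proof.* Suppose that the first assertion fails for some $\epsilon$. For each unit $\gamma\in C^*\times Z^*$, separate the displayed weak\* compact set from $\epsilon B_{X^*}$. This gives $u\in B_X$ such that

$$\langle\gamma,Mu\rangle\ge\epsilon(1+\|M\|)\qquad(M\in A(x_0)).$$

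The inequality is unchanged if both $\gamma$ and $u$ change sign. Apply Theorem 5.1 to $F$ near $x_0$, with $K=(-C)\times\{0\}$, $c=\delta=\epsilon$ and $\eta=\epsilon/2$. The cone $K^*$ properly contains a line, because $Z^*$ and $C^*$ are nonzero.

Fix $e\in\operatorname{int}C$. For each small $r>0$, we obtain $t>0$ and $x\in B(x_0,r)$ such that $F(x)-F(x_0)+(te,0)\in K$. Then $g(x)=0$ and $f(x)-f(x_0)\in-\operatorname{int}C$, a contradiction.

In finite dimensions, let $\epsilon\to0$. The unit multipliers and the closure of (11) form compact sets, and Remark 4.1(ii) gives the last assertion. □

**Remark 5.1.** The finite-dimensional conclusion has the form of the rule obtained in Ref. 6 for continuous data. In the presence of an equality constraint, continuity need not be assumed, because failure of the multiplier condition already forces both $f$ and $g$ to be Hölder continuous.

In Theorem 4.1(i) of Ref. 1, the multiplier depends on the direction and two compactness properties are required. Here, for each $\epsilon$, one multiplier serves all directions, and separability of $X$ can replace compactness. In infinite dimensions we assert only this asymptotic form of the rule.
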